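# Limits of the Logarithmic Potential With Approximate Min-Ratio Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent maximum-flow algorithm decreases a capped logarithmic potential along $\kappa$-approximate min-ratio cuts. We determine how large its weights can become without the cap. For $p$ arcs, polynomially bounded data, and $2\le\kappa\le p^{1/4}$, the worst case over instances and approximate cuts is $\exp(\Theta(\kappa\log^2p))$ under the algorithm's own step rule and $\exp(\widetilde\Theta(p^{1/4}))$ under exact line search. For $2000\le\kappa\le p$, we also show that an adversarial cut oracle makes the capped method's bound of $O(p\kappa^2\log p)$ steps tight, for every choice of positive step lengths that keeps the slacks at least $-1$.

## 1 Introduction

Potential reduction with a logarithmic barrier is due to Karmarkar [Kar84], and Wallacher and Zimmermann [WZ92] combined it with min-ratio cycles. The almost-linear flow algorithms modify the barrier to control the weights given to their data structures. Chen et al. [CKL+22, Section 2.1] use a power barrier to keep weights quasipolynomial, and remark that the logarithm has no such guarantee. Van den Brand et al. [VDBCK+24] use the same barrier in the dual. Li and Wice [LW26] cap the weights. The note [Log26] caps the logarithm and asserts, without an example, that polynomial range would otherwise fail.

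On $p$ arcs, monotonicity of the uncapped potential bounds the weights by $\exp(O(p\log p))$. We know of no better earlier bound for this iteration, and of no earlier superpolynomial example. The true range depends on the step rule. Runs and short steps, which are the steps of [Log26], are specified in Definition 3.

**Theorem 1.** *Consider transshipment with $p$ arcs and polynomially bounded data, and let $2\le\kappa\le p^{1/4}$. Let $U$ be the largest reciprocal slack in a run of the uncapped method along $\kappa$-approximate min-ratio cuts.*

1. *With short steps, every run has $\log U=O(\kappa\log^2p)$, and some run has $\log U=\Omega(\kappa\log^2p)$.*
2. *With exact line search, every run has $\log U=O(p^{1/4}\log^2p)$, and some run has $\log U=\Omega(p^{1/4}/\log p)$.*

*The examples exist for infinitely many $p$.*

Thus the assertion of [Log26] holds already for $\kappa=2$. Yet with short steps and polylogarithmic $\kappa$, the plain logarithm has the quasipolynomial range for which the power barrier was introduced. The upper bounds also cover primal steps along simple cycles.

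The other quantitative ingredient of [Log26] is its bound of $O(p\kappa^2\log p)$ steps. Longer steps help greatly in a practical primal implementation [SMKP26]. They do not improve this worst-case bound.

**Theorem 2.** *For infinitely many $p$ and every $2000\le\kappa\le p$, there are a polynomially bounded instance with $p$ arcs and an adaptive $\kappa$-approximate cut oracle on which the capped method, with exact weights, needs $\Omega(p\kappa^2\log p)$ steps. This holds for every choice of positive step lengths that keeps all slacks at least $-1$, even if the potential increases.*

The lower bounds use cuts permitted by the black box's approximation guarantee. We do not claim that a particular data structure selects them. Nor do they restrict other algorithms, such as Wice's recent randomized near-linear one [Wic26], which has no dynamic min-ratio search.

Section 2 proves Theorem 1, using the pooling of isotonic regression [BBBB72] and a process modeled on chip-firing [ALS+89]. Section 3 proves Theorem 2. Section 4 treats stale weights, maximum-flow inputs, and cycles. We write $(By)_{(u,v)}=y_u-y_v$, and $\partial C$ for the arcs crossing $C$ in either direction.

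## 2 Main proof

An instance is a strongly connected graph with $p$ arcs, costs $c\in\mathbb Z^E_{\ge1}$, integral demands $d\perp\mathbf 1$, and an integer threshold $F\ge1$. The task is to decide whether $\max\{d^\top y:By\le c\}\ge F$. Let $P\ge100$ bound $p$, $|V|$, $F$, $\|c\|_\infty$, and $\|d\|_1$. Put $\Lambda=\log P$ and $\delta=P^{-10}$. With
$$r=F-d^\top y,\qquad s=c-By,\qquad w_e=1/s_e,$$
the uncapped potential and its gradient are
$$\Phi(y)=10p\log r-\sum_e\log s_e,\qquad g=-\frac{10p}{r}d+B^\top w.\tag{1}$$

The *ratio* of a nontrivial cut $C$ is $g(C)/w(\partial C)$. Let $\rho\le0$ be the minimum ratio. A cut is *$\kappa$-approximate* if its ratio is at most $\rho/\kappa$. The method of [Log26] stops when $r\le\delta$ or the reported ratio exceeds $-\lambda$, where $\lambda=1/(20\kappa)$.

**Definition 3 (Runs).** *A trajectory starts at $y=0$, takes steps $y\leftarrow y+\eta\mathbf 1_C$ with $\eta>0$, and keeps $s>0$ and $r\ge\delta/2$. It is a run if every $C$ is $\kappa$-approximate and has ratio at most $-\lambda$. A step is*

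- *short if $\eta=\lambda^2/(100|g(C)|)$;*
- *exact if $\eta$ minimizes $\Phi$ along the ray;*
- *monotone if $\Phi$ is nonincreasing along the whole step.*

Call $x_e=\log w_e$ the *depth* of $e$. Every arc lies on a directed cycle, whose slacks sum to its cost, so $s_e\le P^2$. Also $\Phi(0)\le10p\Lambda$ and $\log r\ge-11\Lambda$. Hence every point of a trajectory satisfies
$$\sum_e[x_e]_++\big(\Phi(0)-\Phi(y)\big)\le\mathcal E:=122p\Lambda.\tag{2}$$

**Along one step.** Evaluate all quantities at $y+t\mathbf 1_C$. Arcs leaving $C$ become deeper, and arcs entering $C$ become shallower. Let $w^+$ and $w^-$ be their respective total weights, and put
$$W=w^++w^-,\qquad Q=\sum_{e\in\partial C}w_e^2,\qquad \nu=\frac{10p\,d(C)}{r}.$$
The rate of decrease $h=-d\Phi/dt$ satisfies
$$h=\nu+w^--w^+,\qquad h'=\frac{\nu^2}{10p}-Q.\tag{3}$$
Since $W^2\le pQ$,
$$|\nu|\le W\quad\Longrightarrow\quad h'\le-0.9Q.\tag{4}$$
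The hypothesis of (4) holds at every zero of $h$. Thus $h$ has at most one zero, and an exact step along a cut of negative ratio is monotone. On a trajectory we also have $|\nu|\le20P^{12}\le P^{13}$.

Let
$$\Gamma=\int_0^\eta h\,dt,\qquad T=\int_0^\eta w^+\,dt.$$
These are the decrease of $\Phi$ and the total depth gained by leaving arcs. The *level* $\xi$ of the step is the largest final depth of a leaving arc. Write $\omega=e^\xi$.

**Lemma 4 (Dissipation).** *Let a step of a trajectory have ratio at most $-\theta$, where $0<\theta\le1$.*

1. *If $\eta W(0)\le\theta/4$, the step is monotone and $T\le3\Gamma/\theta$.*
2. *Suppose the step is monotone and $\xi>20\Lambda$. Then no weight grows by more than a factor $3p$. If $k$ leaving arcs have final weight at least $\omega/(3p^2)$, then*
$$T\le22\max\{\theta^{-1},\sqrt k\}\,\Gamma.$$

*Proof.* In the first case $W(t)\le\frac43W(0)$ and $h'\ge-W^2$. Therefore $h(t)\ge\frac59\theta W(0)\ge\theta W(t)/3$, which gives both assertions.

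In the second case, every entering arc ends with weight at most $1/\eta$. So $h(\eta)\ge0$ gives $\omega\le P^{13}+p/\eta$, and hence $\eta\omega\le2p$. A leaving arc therefore has
$$w_e(\eta)/w_e(0)=1+\eta w_e(\eta)\le3p.$$
The arc attaining the level has weight at least $\omega/(3p)\ge|\nu|$ throughout, so (4) applies. That arc also outweighs all leaving arcs not counted by $k$ together. Cauchy–Schwarz and integration by parts give
$$(w^+)^2\le4kQ,\qquad \Gamma=\eta h(\eta)-\int_0^\eta th'\,dt\ge0.9\int_0^\eta tQ\,dt.\tag{5}$$

Suppose first that $\eta w_e(0)\le1/2$ for all $e\in\partial C$. Then $w_e(t)/w_e(0)\in[2/3,2]$, and (5) gives $\Gamma\ge\eta^2Q(0)/5$. Integrating $h(t)\ge\theta W(0)-4tQ(0)$ yields $\theta\eta W(0)\le11\Gamma$. Thus $T\le2\eta W(0)\le22\Gamma/\theta$.

Otherwise some $e\in\partial C$ has $\eta w_e(0)>1/2$. Its contribution to (5) over $t\le1/(2w_e(0))$ shows that $\Gamma\ge1/20$. Since $w^+$ is increasing,
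$$T\le2\int_{\eta/2}^\eta w^+dt\le2\Big(\log2\int_0^\eta t\,(w^+)^2dt\Big)^{1/2}\le4\sqrt{k\Gamma}\le18\sqrt k\,\Gamma.\qquad\square$$

**A pooled potential.** For short steps, Lemma 4 will show that sufficiently deep steps also decrease a power barrier. Exact steps may dissipate too little when many arcs have similar depths. The next function gives all arcs in such a crowd the same marginal value, so that transfers within the crowd gain nothing.

For $\alpha>0$, $\mu\ge0$, and $X\in\mathbb R^N$, define
$$\Psi(X)=\max_{a_1\ge\dots\ge a_N\ge0}\ \sum_{i=1}^N\Big(a_i(X_i+\mu i)-\frac{a_i(\log a_i-1)}{\alpha}\Big).$$

**Lemma 5 (Pooling).** *The maximizer $a$ is unique and equals $\nabla\Psi(X)$. If $X_1\ge\dots\ge X_N$, then*
$$e^{\alpha X_1}\le\alpha\Psi(X)\le Ne^{\alpha(X_1+\mu N)},\qquad e^{\alpha X_i}\le a_i\le e^{\alpha(X_i+\mu N)},$$
*and for $i\le j$,*
$$\log(a_i/a_j)\le\alpha\big[X_i-X_j-\mu(j-i)/2\big]_+.\tag{6}$$

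*Proof.* The objective is strictly concave and tends superlinearly to $-\infty$. This gives uniqueness and the gradient formula. Its infinite slope at zero makes $a$ positive. The bounds on $\Psi$ follow by trying $a=(e^{\alpha X_1},0,\dots,0)$ and by dropping the order constraints.

Let $[i_0,i_1]$ be the maximal block of equal coordinates of $a$ containing $i$. It is feasible to raise $a_{i_0},\dots,a_i$ slightly, or to lower $a_i,\dots,a_{i_1}$ slightly. Optimality in these directions and the ordering of $X$ give
$$X_i+\mu\,\frac{i_0+i}2\le\frac{\log a_i}{\alpha}\le X_i+\mu\,\frac{i+i_1}2.$$
This bounds $a_i$. If $j$ lies in the same block, (6) is trivial. Otherwise its block starts after $i_1$, and subtracting the lower bound for $j$ from the upper bound for $i$ proves (6). $\square$

**Proposition 6 (Range).** *Let every cut of a trajectory have ratio at most $-\theta$, where $1/P\le\theta\le1/2$.*

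1. *If every step has $\eta\,w(\partial C)\le\theta/4$, all depths are at most $O(\theta^{-1}\Lambda^2)$.*
2. *If every step is monotone, all depths are at most $O((\theta^{-1}+p^{1/4})\Lambda^2)$.*

*Proof.* In the first case set $K=\theta^{-1}$, $N=p$, $\mu=0$, and $R=20\Lambda$. In the second set
$$K=\max\{\theta^{-1},p^{1/4}\},\quad N=\min\{p,\lceil K^3\rceil\},\quad \mu=\frac{32\Lambda}{K^2},\quad R=20\Lambda+\frac{\mathcal E}{K^3}.$$
In both cases put $\alpha=1/(2000K\Lambda)$. Then
$$R=O(K\Lambda),\qquad e^{\alpha(\mu N+8\Lambda)}\le2.$$
All steps are monotone. By (2), at most $N$ arcs have depth above $R$ at any time, and the decreases $\Gamma$ sum to at most $\mathcal E$.

Rank the arcs by decreasing depth, and let $X_1\ge\dots\ge X_N$ be the largest $N$ of the numbers $\max\{x_e,20\Lambda\}$. Slacks are linear along a step, so the ranking can be chosen constant between finitely many breakpoints. We bound the change of $\Psi(X)$ according to the level of the step.

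If $\xi\le20\Lambda$, no $X_i$ increases, and neither does $\Psi$. Every other step has $T\le22P\Gamma$ by Lemma 4.

If $20\Lambda<\xi\le R+8\Lambda$, every leaving arc of rank $i\le N$ has $a_i\le2e^{\alpha R}$. Such steps increase $\Psi$ by at most $44P\mathcal Ee^{\alpha R}$ in total.

Now let $\xi>R+8\Lambda$, and fix a time during the step. The arcs of depth at least $\xi-8\Lambda$ occupy ranks $1,\dots,j$ for some $j\le N$. Let $i$ be the smallest rank of a leaving arc. The $k$ arcs of Lemma 4 have weight at least $\omega/(9p^3)$ throughout, so
$$j-i\ge k-1,\qquad \xi\ge X_i\ge X_j\ge\xi-8\Lambda.$$
With $a_*=e^{\alpha(\xi-8\Lambda)}$, Lemma 5 gives
$$a_*\le a_j\le2a_*,\qquad a_i\le(1+\zeta)a_j,\qquad \zeta=16\alpha\Lambda=\frac1{125K}.$$
In the second case of the proposition, if $k\ge K^2$, then $\mu(j-i)/2\ge8\Lambda$. By (6) we may then take $\zeta=0$ for the entire step. In all remaining situations Lemma 4 gives $T\le22K\Gamma$. Either way, $\zeta T\le\Gamma/5$.

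Entering arcs of rank greater than $j$ have total weight at most $\omega P^{-7}$. Also $|\nu|\le\omega P^{-7}$ and $w^+\ge\omega/(3p)$. By (3),
$$\frac{d\Psi}{dt}\le a_iw^+-a_j\big(w^--\omega P^{-7}\big)\le a_j\big((\zeta+P^{-5})w^+-h\big).$$
Since $h\ge0$, the step changes $\Psi$ by at most
$$a_*\big(2\zeta T+2P^{-5}T-\Gamma\big)\le a_*\Gamma\big(2/5+44P^{-4}-1\big)\le0.$$

Initially every $X_i$ equals $20\Lambda$, so $\alpha\Psi\le2pe^{\alpha R}$. At all later times, therefore,
$$e^{\alpha X_1}\le\alpha\Psi\le(2p+44P\mathcal E)e^{\alpha R}.$$
Hence $X_1\le R+O(\Lambda/\alpha)=O(K\Lambda^2)$. $\square$

A short step in a run has $\eta\,w(\partial C)\le\lambda/100$. Taking $\theta=\lambda$, and enlarging $P$ if necessary, proves both upper bounds in Theorem 1.

**The example.** Let $n$ exceed a sufficiently large absolute constant, and put $M=n^5$. Take a root $o$ and $n$ directed triangles $o\to u_i\to v_i\to o$. The arc $(u_i,v_i)$ has cost $1$ and is called *particle* $i$. The other two arcs have cost $M$ and are called *spokes*. Add a vertex $o'$, an arc $(o',o)$ of cost $M$, and an arc $(o,o')$ of cost $1$. Set $d=\mathbf 1_{o'}-\mathbf 1_o$ and $F=P=M$. Thus $p=3n+2$.

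We never move $o$ or $o'$, so $r=M$ throughout. A cut with $d(C)\ne0$ is crossed by $(o,o')$, which has weight $1$. Hence $|\rho|\le1+10p/M\le1.01$.

For disjoint sets $D,I$ of particles, *pushing $D$ against $I$* means stepping along
$$C=\{u_i:i\in D\}\cup\{v_i:i\in I\}.$$
The particles in $D$ gain depth and those in $I$ lose depth. The total length of our steps will be at most $2n^4$, so the spokes crossing $C$ weigh at most $2n/M$ together. If
$$w(D)\ge1/2,\qquad w(I)\ge(1+6/\kappa)\,w(D),\tag{7}$$
the ratio of $C$ is at most $-3/(\kappa+3)+O(n/M)\le-1.1/\kappa$. Every push satisfying (7) is therefore allowed in a run.

Choose the following parameters, with $H=2^\ell$:
$$\begin{array}{llll}
\text{short steps:}&q=\lceil\kappa\rceil,&\ell=\lfloor\tfrac18\log_2n\rfloor,&\varepsilon=8/\kappa;\\[2pt]
\text{exact steps:}&q=\lceil\sqrt n\rceil,&\ell=20,&\varepsilon=32H(\log_2q)/\sqrt q.
\end{array}$$
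For large $n$, both choices have $\ell\ge20$ and $\varepsilon\le4$.

**Lemma 7 (Firing).** *Suppose the steps so far have total length at most $n^4$, and $70qH$ particles have weights in $[z,2z)$, where $z\ge1/2$. Divide them into $2q$ passengers, one trigger, and the remaining pumps. For either step rule, the run has a finite extension of total length at most $n$ that moves only these particles and has the following effect.*

1. *No passenger loses depth, and at least $q$ passengers gain $(\ell-1)\log2$ or more. Their total gain $G$ is at most $2q(\ell+1)\log2$.*
2. *The pumps only lose depth, at most $(1+\varepsilon)G$ in total.*
3. *The trigger ends at least as deep as it began.*

*Proof.* Measure weights in units of $z$ and lengths in units of $1/z$. The spokes then contribute at most $0.1$ to $|h|$.

Let $D$ be the current set of passengers of weight below $H$. We proceed in rounds while $|D|\ge q$, so that $q\le w(D)\le2qH$. Each round will multiply the weights in $D$ by at most $2$ and leave the other passengers fixed. This gives the first assertion at termination.

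Call a pump *live* if its weight is at least $1/2$. While the pumps' total loss is at most $qH/2$, at most $qH$ pumps are not live, and the live pumps weigh at least $34qH$. For $0<b\le30qH$ we can then choose a set $I(b)$ of live pumps with
$$b\le w(I(b))\le b+2.$$
The estimates below show inductively that the total loss never exceeds $7q(\ell+1)+8\log_2q<qH/2$. So this choice is always available.

*Short steps.* A round pushes $D$ against $I=I((1+6/\kappa)w(D))$. Since $w(D)\ge\kappa$, we have $w(I)\le(1+\varepsilon)w(D)$. The passengers gain at least $\eta w(D)$, and the pumps lose at most $\eta w(I)$. Moreover $\lambda^2/101\le\eta\,w(\partial C)\le1/2$. The upper bound limits the growth of each weight to a factor $2$. The lower bound, with $w(\partial C)\le7w(D)$, ensures termination. The trigger is unused.

*Exact steps.* Let $w_0\ge1$ be the weight of the trigger. A round first charges it: while $w_0<3w(D)$, push the trigger against $I(5w_0)$. This satisfies (7). At $t=1/(2w_0)$ each pump retains at least half its weight, so
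$$h(t)\ge2.5w_0-2w_0-0.1>0.$$
Thus $1/(2w_0)<\eta<1/w_0$. The trigger's weight at least doubles, and the pumps lose at most $7$. Charging takes at most $\lceil\log_2(6qH)\rceil$ steps.

Next push $D$ against $I(w(D))$ together with the trigger. The trigger ensures (7), while the pumps nearly balance $D$. At time $0<t\le1/(2H)$, the total weight of $D$ has increased by between $qt$ and $4qH^2t$. The chosen pumps weigh between $w(D)-4qHt$ and $w(D)+2$, where $w(D)$ is the initial value. Hence
$$\frac1{t+1/(3q)}-5qH^2t-1\le h(t)\le\frac1t+3-qt.$$
Here $H$ is constant and $q$ is large. Evaluating these bounds at the two endpoints below shows that
$$\frac1{4H\sqrt q}<\eta<\frac2{\sqrt q}.$$
Passenger weights therefore at most double, and the trigger ends with weight at least $2$. The passengers gain some $G'\ge\eta w(D)\ge\sqrt q/(4H)$, which ensures termination. Over the whole round the pumps lose at most
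$$G'+2\eta+7\lceil\log_2(6qH)\rceil\le G'+8\log_2q\le(1+\varepsilon)G'.$$

Under either rule, each step has $\eta\le1$ and uses a live pump, which loses at least $\eta/3$. In the original units the total length is thus at most $6(1+\varepsilon)G\le n$. $\square$

**Proposition 8 (Large weights).** *For $2\le\kappa\le p^{1/4}$, the example has a run of short steps with $\log U=\Omega(\kappa\log^2n)$ and a run of exact steps with $\log U=\Omega(n^{1/4}/\log n)$.*

*Proof.* Put $\alpha=44\varepsilon/\ell$, which is at most $1$ for large $n$. Let $S=\sum_iw_i^\alpha$, summed over the particles. Initially $S=n$.

In one firing, the pumps decrease $S$ by at most
$$\alpha(2z)^\alpha(1+\varepsilon)G\le\alpha z^\alpha G\,(1+\alpha+2\varepsilon).$$
Since $e^x-1\ge x+x^2/2$ for $x\ge0$, the passengers increase $S$ by at least
$$\alpha z^\alpha\Big(G+\frac\alpha2\,q(\ell-1)^2\log^22\Big)\ge\alpha z^\alpha G\Big(1+\frac{\alpha\ell}7\Big).$$
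Here we used the bound on $G$ and $\ell\ge20$. Because $\ell/7-1\ge\ell/11$, the net increase is at least $2\varepsilon\alpha z^\alpha G\ge\alpha\varepsilon\ge1/n$.

Fire as long as $S<n^2$ and some interval $[2^j,2^{j+1})$ with $j\ge-1$ contains the weights of $70qH$ particles. There are at most $n^3$ firings, so the length hypothesis of Lemma 7 always holds.

If the process ends with $S\ge n^2$, then $U^\alpha\ge n$. Otherwise every such interval contains fewer than $70qH$ weights. Summing over these intervals and using $2^{-\alpha}\le1-\alpha/2$ gives
$$n\le S\le2^{-\alpha}n+\frac{70qH\,(2U)^\alpha}{1-2^{-\alpha}}\le\Big(1-\frac\alpha2\Big)n+\frac{280qH}{\alpha}U^\alpha.$$
In either event,
$$U^\alpha\ge\frac{\alpha^2n}{560qH}.\tag{8}$$

For short steps, $\alpha=\Theta(1/(\kappa\log n))$. The right side of (8) is $\Omega(n^{7/8}/(\kappa^3\log^2n))$, which exceeds $n^{1/9}$ for large $n$. For exact steps, $\alpha=\Theta(n^{-1/4}\log n)$ and the right side is $\Theta(\log^2n)$. Taking logarithms proves both claims. $\square$

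This completes the proof of Theorem 1.

## 3 Step count

We now prove Theorem 2. The capped method uses the gradient formula in (1) with
$$w_e=\frac1{\tau+[s_e]_+},\qquad\tau=P^{-30}.$$
By [Log26, Lemma 7], the negative slacks total at most $130\tau p\log P<1$ in magnitude whenever $r\ge\delta/2$ and the capped potential is at most its initial value. The theorem therefore covers every choice of positive step lengths that preserves those two invariants.

**The instance.** For large $n$, put $L=n^3$ and $P=n^{10}$. Join each of $n$ *workers* to a root $o$ by two opposite arcs of cost $L$. Workers have demand $1$, the root has demand $-n$, and $F=nL$.

For $0\le j\le\lceil\log_2L\rceil$, add a *brake* with two vertices $u_j,v_j$ of demand zero. Join them by two opposite arcs of cost $2^j$, and add spokes $(o,u_j)$ and $(v_j,o)$ of cost $P$. Then $2n\le p\le3n$.

The root never moves. Write
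$$\sigma_i=L-y_i,\qquad \sigma=\max_i\sigma_i,\qquad z_j=y_{u_j}-y_{v_j},$$
where $i$ ranges over the workers. Thus $r=\sum_i\sigma_i$. The slack condition gives $|z_j|\le2^j+1$.

Let $C_j=\{v_j\}$ if $z_j\ge0$, and $C_j=\{u_j\}$ otherwise. Raising $C_j$ by $\eta$ changes $|z_j|$ to $\big||z_j|-\eta\big|$, which forces $\eta\le4\cdot2^j$. Put $\beta=1000/\kappa\le1/2$, and call brake $j$ *calm* if $|z_j|\le\beta2^j$.

**The oracle.** While $\sigma\ge\kappa^2$, answer as follows.

1. If all brakes are calm, return a worker with $\sigma_i=\sigma$ together with $C_j$, where $20\sigma/\kappa\le2^j<40\sigma/\kappa$.
2. Otherwise let $j$ be the smallest index of a brake that is not calm. Return $C_j\cup C_{j-1}$, with $C_{-1}=\emptyset$.

A step of the first kind has $\eta\le160\sigma/\kappa\le\sigma/2$. Hence all $\sigma_i$ remain in $[\sigma/2,\sigma]$, and one step reduces $\sigma$ by at most half. A step of the second kind uses no index above that of the latest step of the first kind. So every step uses only brakes with
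$$2^j\le80\sigma/\kappa.\tag{9}$$

We check that these cuts are $\kappa$-approximate. We have $20/\sigma\le10p/r\le60/\sigma$. Each worker separated from $o$ contributes at least $1/(\sigma+\tau)$ to the weight of a cut. Therefore $|\rho|\le62$.

Ignore the spokes for the moment. Always $g(C_j)\le0$. A calm brake has $w(\partial C_j)\le3\cdot2^{-j}$. Any other brake has $w(\partial C_j)\ge2^{-j}$ and ratio at most
$$-\frac{\min\{|z_j|,2^j\}}{2^j+\tau}\le-\frac\beta2.$$
The selected worker has gradient at most $-19/\sigma$ and boundary weight at most $2/\sigma$. The two kinds of cut thus have ratios at most
$$-\frac{19}{2+3\kappa/20}\le-\frac{100}\kappa\qquad\text{and}\qquad-\frac\beta{14}<-\frac{71}\kappa.$$

It suffices to consider the first $n^4$ steps, since $p\kappa^2\log p=O(n^3\log n)$. Each has length at most $8L$, so spoke weights stay at most $2/P$. The spokes change the two ratios by $O(L/P)=O(n^{-7})$. Both ratios remain below $-70/\kappa$, so the cuts are valid and neither stopping test applies.

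**The count.** Let $Z=r+\sum_j|z_j|$. A step along $C_0$ alone decreases $Z$ by at most $2$. In any other step one term of $Z$ falls by at most $\eta$, while the term of a calm brake $j$ rises by at least $\eta-2|z_j|$. The decrease is then at most $2\beta2^j$.

Consider a phase that starts with $\sigma=\bar\sigma\ge8\kappa^2$ and ends when first $\sigma\le\bar\sigma/8$. During the phase, $r$ falls by at least $3n\bar\sigma/8$. By (9), the terms $|z_j|$ of the brakes used total at most $320\bar\sigma/\kappa\le\bar\sigma$. Hence $Z$ falls by at least $n\bar\sigma/4$.

Again by (9), each step decreases $Z$ by at most $160000\,\bar\sigma/\kappa^2$. The phase therefore takes $\Omega(n\kappa^2)$ steps. It ends with $\sigma\ge\bar\sigma/16$, so there are at least $\log_{16}(L/(8\kappa^2))=\Omega(\log n)$ phases. Theorem 2 follows. $\square$

## 4 Cleanup

**Stale weights.** The implementation in [Log26] stores $w$ and $r$ with relative errors about $\lambda/1000$ and $\lambda/500$. Its one-step estimates do not use the cap, and give
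$$\eta\,g(C)\le-\frac{\lambda^2}{100}+\frac{\lambda^2}{5000},\qquad \eta\,w(\partial C)\le\frac\lambda{90},\qquad r>\frac\delta2.$$
So the first part of Proposition 6 applies with $\theta=\lambda/2$.

In the example of Section 2, $r$ is constant. The stored minimum ratio is at least $-1.01$, and each push has stored ratio at most $-1.09/\kappa$. For short steps, Lemma 7 needs only that $\eta\,w(\partial C)$ is at most $1/2$ and bounded away from zero. Both bounds in the first part of Theorem 1 therefore hold with stale weights.

**Maximum-flow inputs.** For $200\le\kappa\le p^{1/4}$, the large weights also occur inside the maximum-flow reduction of [Log26]. Take $n+1$ disjoint arcs of capacity $n^5$, one of them from the source to the sink, and target value $n^5$. The reduction replaces each $e=(u,v)$ by unit-cost arcs $(u,x_e)$ and $(v,x_e)$ to a new vertex $x_e$. It joins every vertex to a root in both directions at cost $F+1$, where $F=(n+1)n^5+1$. Thus $p=8(n+1)$.

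Use $(u,x_e)$ as a particle for each nonterminal arc, and move it with the sets $\{u\}$ and $\{v,x_e\}$. Both sets have demand zero, so $r=F$ throughout. The demands are routed by a flow of at most $n^5$ per arc on unit-cost arcs that our cuts never cross. These arcs keep weight $1$, so
$$|\rho|\le1+10pn^5/F\le81.$$
The root arcs act as spokes. The construction of Section 2 with $\kappa/100$ in place of $\kappa$ gives cuts of ratio at most $-110/\kappa$, and hence the same two lower bounds.

**Cycles.** Apart from its hypotheses on the steps and on $r$, Proposition 6 uses only the following facts. Initially $r\le P$ and $s\ge1$. Slacks stay at most $P^2$. A step changes each slack by $0$ or $\pm\eta$, and changes $r$ by at most $P\eta$.

Now consider minimum-cost flow on $m$ arcs with polynomially bounded data and optimum $F^\star$. With a logarithmic barrier, the potential of [CKL+22] becomes
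$$20m\log(c^\top f-F^\star)-\sum_e\log(u_e^+-f_e)-\sum_e\log(f_e-u_e^-).$$
This has the form (1) with $p=2m$. Suppose the initial slacks are at least inverse polynomial and all augmentations follow simple cycles. After a polynomial rescaling, the facts above hold for as long as the cost gap is at least inverse polynomial. Both parts of Proposition 6 then apply. In particular, steps of ratio at most $-\theta$ and weighted length at most $\theta/4$ keep all weights below $\exp(O(\theta^{-1}\log^2m))$, for $m^{-O(1)}\le\theta\le1/2$.

**Overshooting.** In Proposition 6 it is not enough for $\Phi$ to be smaller at the end of each step. Start the example at $y=0$, and push one particle against all the others with $\eta=1-e^{-n/3}$. The potential changes by
$$n/3-(n-1)\log(1+\eta)+o(1)<0,$$
and that particle reaches weight $e^{n/3}$ in one step.
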